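# A Short Proof of the VC Bound for Large Margin Multi-Category Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The master theorem of Guermeur (2007) bounds the risk of a large margin multi-category classifier in terms of its empirical margin risk and the margin Natarajan dimension. Its proof passes through covering numbers, packing numbers, a discretization, an auxiliary dimension and two margin operators.

We give a short, self-contained proof that uses none of these. On a finite sample, each classifier is replaced with a binary vector lying between its loss and its margin loss. One extremal choice shows that few vectors are needed, and symmetrization does the rest. The resulting bound implies the original one with its constants. It also holds for unbounded classes, and involves the dimension at the optimal scale $\gamma/2$ instead of $\gamma/24$.

**Keywords:** multi-class discriminant analysis, large margin classifiers, margin Natarajan dimension, Sauer-Shelah lemma, partial concept classes

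## 1. Introduction

Since Vapnik and Chervonenkis (1971), distribution-free bounds on the risk have been obtained in two stages. A symmetrization reduces the problem to a finite sample, and a combinatorial lemma controls the class on that sample. This scheme was extended to classifiers with finitely many values (Natarajan, 1989; Ben-David et al., 1995) and to large margin bi-class classifiers (Alon et al., 1997; Bartlett, 1998). Guermeur (2007) joined the two extensions. His master theorem, Theorem 40, is a guaranteed risk for $\mathbb{R}^Q$-valued classifiers which holds uniformly over the margin parameter $\gamma$.

His proof bounds a covering number by a packing number, discretizes the functions, and runs a pigeonhole recursion involving two margin operators and a "strong" Natarajan dimension. Later work on the subject keeps the passage through covering and packing numbers (Guermeur, 2017, 2020). For real-valued classes, Aiyer et al. (2026), following Long (2001), avoid packing numbers by building covers from the disambiguation theorem of Alon et al. (2021). Optimal rates, with unspecified constants, have since been obtained by chaining, for real-valued classes (Alon et al., 2026) and for partial binary classes (Zou, 2026).

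In this paper, the master theorem is proved without approximating the functions in any metric. Three observations make this possible.

1. Only the thresholds $0$ and $\gamma$ matter, and every error is witnessed by a wrong category whose margin is nonnegative. This leads directly to the margin Natarajan dimension.
2. The halving argument of Alon et al. (2021), to which our proof owes the most, needs neither an algorithm nor a recursion. One extremal choice suffices.
3. Uniformity in $\gamma$ follows from monotonicity, without a grid of margins.

Figure 1 displays the whole argument. The only outside facts it uses are the inequalities of Jensen and Markov.

$$
\text{Lemmas 6, 7}\ \longrightarrow\ \text{Lemma 8}\ \xrightarrow{\ \text{Theorem 4}\ }\ \text{Theorem 9}\ \longrightarrow\ \text{Corollary 10 (master theorem)}
$$

*Figure 1: Dependences between the results.*

Section 2 sets the framework, and Section 3 states the probabilistic step. Section 4 contains the combinatorial step. They are combined in Section 5, and Section 6 concludes.

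## 2. Margin Risk and Capacity Measures

The framework is that of Guermeur (2007), except that the functions need not be bounded and their components need not sum to zero.

### 2.1 The Learning Problem

Let $Q\ge 2$ be the number of categories and $P$ a probability measure on $\mathcal{Z}=\mathcal{X}\times[\![1,Q]\!]$. Let $Z_1,Z_2,\dots$ be independent with law $P$. The first $m$ of them form the training sample. Let $\mathcal{G}$ be a nonempty class of functions $g=(g_k)_{1\le k\le Q}$ from $\mathcal{X}$ into $\mathbb{R}^Q$. As in the original paper, the functions and the suprema over $\mathcal{G}$ met below are assumed measurable.

**Definition 1 (Margins, losses and risks)** *For $g\in\mathcal{G}$, set*
$$\Delta g_k(x)=\tfrac12\Big(g_k(x)-\max_{l\ne k}g_l(x)\Big).$$
*For $z=(x,y)$ and $\gamma>0$, the loss and the margin loss are*
$$\ell(g,z)=\mathbb{1}_{\{\Delta g_y(x)\le 0\}},\qquad \ell_\gamma(g,z)=\mathbb{1}_{\{\Delta g_y(x)<\gamma\}}.$$
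*The risk is $R(g)=\mathbb{E}\,\ell(g,Z_1)$, and the empirical margin risk is $R_{\gamma,m}(g)=\frac1m\sum_{i=1}^m\ell_\gamma(g,Z_i)$.*

We will use the equivalence
$$\Delta g_y(x)\le 0\iff \exists k\ne y:\ \Delta g_k(x)\ge 0. \tag{1}$$
Both sides say that a category other than $y$ attains the largest component of $g(x)$.

### 2.2 Capacity Measures

**Definition 2 (Margin Natarajan dimension, Guermeur, 2007)** *Let $\eta>0$. Distinct points $x_1,\dots,x_p$ of $\mathcal{X}$ are $\eta$-N-shattered if there are categories $k_i\ne l_i$ and real biases $b_i$ such that, for every $I\subset[\![1,p]\!]$, some $g\in\mathcal{G}$ satisfies*
$$\Delta g_{k_i}(x_i)-b_i\ge\eta\quad(i\in I),\qquad \Delta g_{l_i}(x_i)+b_i\ge\eta\quad(i\notin I).$$
*The supremum of such $p$ is denoted by $\text{N-dim}(\Delta\mathcal{G},\eta)$.*

This dimension is nonincreasing in $\eta$. Throughout, we write
$$d_\gamma=\text{N-dim}(\Delta\mathcal{G},\gamma/2).$$

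Our only intermediate quantity counts binary vectors. Its name comes from the theory of partial concept classes (Alon et al., 2021).

**Definition 3 (Disambiguation number)** *A set $U\subset\{0,1\}^n$ is a $\gamma$-disambiguation on $(z_1,\dots,z_n)\in\mathcal{Z}^n$ if, for every $g\in\mathcal{G}$, there is $u\in U$ such that*
$$\forall i\in[\![1,n]\!],\quad \ell(g,z_i)\le u_i\le\ell_\gamma(g,z_i). \tag{2}$$
*We denote by $\mathcal{D}(\gamma,n)$ the least $N$ such that every element of $\mathcal{Z}^n$ has a $\gamma$-disambiguation of cardinality at most $N$.*

## 3. Uniform Convergence for a Fixed Margin

The disambiguation number can take the place of the growth function in the classical bound.

**Theorem 4** *For all $\gamma>0$ and $\varepsilon>0$,*
$$\mathbb{P}\Big(\sup_{g\in\mathcal{G}}\big(R(g)-R_{\gamma,m}(g)\big)>\varepsilon\Big)\le\mathcal{D}(\gamma,2m)\,e^{-m\varepsilon^2/2}.$$

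The few lines of the proof form Appendix A. They apply the usual symmetrization (Vapnik and Chervonenkis, 1971; Bartlett, 1998) to an exponential moment.

## 4. From the Margin Natarajan Dimension to the Disambiguation Number

In this section, $\gamma>0$ and the examples $z_i=(x_i,y_i)$, $1\le i\le n$, are fixed. The examples need not be distinct.

### 4.1 Shattered Sets

Consider the following $nQ$ subsets of $\mathcal{G}$:
$$C_{i,y_i}=\{g:\Delta g_{y_i}(x_i)\ge\gamma\},\qquad C_{i,k}=\{g:\Delta g_k(x_i)\ge0\}\quad(k\ne y_i).$$
By Definition 1 and (1),
$$\ell_\gamma(g,z_i)=0\iff g\in C_{i,y_i},\qquad\quad \ell(g,z_i)=1\iff g\in\bigcup_{k\ne y_i}C_{i,k}. \tag{3}$$
Let $J$ be the set of the $n(Q-1)$ couples $(i,k)$ with $k\ne y_i$. For each of them, $C_{i,y_i}$ and $C_{i,k}$ are disjoint.

**Definition 5 (Function $s$)** *A class $V\subset\mathcal{G}$ shatters $S\subset J$ if, whichever of $C_{i,y_i}$ and $C_{i,k}$ is selected for each $(i,k)\in S$, some function of $V$ belongs to all the selected sets. We denote by $s(V)$ the number of subsets of $J$ shattered by $V$.*

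A nonempty class $V$ shatters the empty set, so that $s(V)\ge1$.

**Lemma 6** *We have $s(\mathcal{G})\le\phi(d_\gamma,n)$, where $\phi(d,n)=\sum_{0\le j\le d}\binom{n(Q-1)}{j}$.*

**Proof** It suffices to show that a set $S$ shattered by $\mathcal{G}$ has at most $d_\gamma$ elements. Suppose that two distinct elements $(i,k)$ and $(j,l)$ of $S$ satisfy $x_i=x_j$. Some function lies in $C_{i,y_i}\cap C_{j,y_j}$ and thus classifies both examples correctly, so $y_i=y_j$. But then $C_{i,y_i}\cap C_{j,l}$ is empty, which contradicts the shattering.

The points $x_i$, for $(i,k)\in S$, are therefore distinct. They are $\gamma/2$-N-shattered, with the categories $(y_i,k)$ and all biases equal to $\gamma/2$. ■

**Lemma 7** *For all $V\subset\mathcal{G}$ and $(i,k)\in J$,*
$$s(V\cap C_{i,y_i})+s(V\cap C_{i,k})\le s(V).$$

**Proof** A set $S$ shattered by one of the two subclasses is shattered by $V$. It does not contain $(i,k)$, since $C_{i,y_i}$ and $C_{i,k}$ are disjoint. If $S$ is shattered by both subclasses, then $V$ also shatters $S\cup\{(i,k)\}$, which accounts for the second time $S$ is counted. ■

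### 4.2 The Combinatorial Bound

**Lemma 8 (Generalized Sauer-Shelah lemma)** *With $r=\lfloor\log_2\phi(d_\gamma,n)\rfloor$,*
$$\mathcal{D}(\gamma,n)\le(nQ+1)^r.$$

**Proof** For $V\subset\mathcal{G}$, define $u(V)\in\{0,1\}^n$ by
$$u_i(V)=0\iff s(V\cap C_{i,y_i})>s(V)/2.$$
Let $U$ consist of the vectors $u(V)$, where $V$ is an intersection of at most $r$ of the $nQ$ sets $C_{i,k}$. The empty intersection is $\mathcal{G}$. Then $|U|\le(nQ+1)^r$.

Given $g\in\mathcal{G}$, take the largest integer $t$ such that $g$ lies in an intersection $V$ of $t$ of these sets, repetitions allowed, with
$$s(V)\le2^{-t}s(\mathcal{G}).$$
The value $t=0$ qualifies. Every qualifying value is at most $r$, by Lemma 6 and because $s(V)\ge1$. Hence the largest value exists, and $u(V)\in U$. By maximality,
$$s(V\cap C_{i,k})>s(V)/2\quad\text{whenever } g\in C_{i,k}. \tag{4}$$

We conclude with (3). If $\ell_\gamma(g,z_i)=0$, then (4) applies with $k=y_i$, so $u_i(V)=0$. If $\ell(g,z_i)=1$, then (4) applies with some $k\ne y_i$, so $u_i(V)=1$ by Lemma 7. Thus $u(V)$ satisfies (2). ■

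### 4.3 Discussion

Lemma 7 is the counting step in the proof of the Sauer-Shelah lemma by Pajor (1985). Versions of it appear in Alon et al. (1997) and Guermeur (2007). The idea of obtaining a disambiguation by halving the number of shattered sets belongs to Alon et al. (2021). Once the sets $C_{i,k}$ and Lemma 6 are available, their Theorem 12 gives a quasi-polynomial bound of the same kind as Lemma 8.

Their proof scans the coordinates with an online algorithm, updates a subclass at each mistake, and recovers the output from the list of mistakes. Above, the vector is given by one formula in $V$, and its correctness is read from the maximality of $t$. Algorithms have been removed in a similar spirit from the theory of hypergraph containers (Bernshteyn et al., 2018; Campos and Samotij, 2024).

The multi-class nature of the problem is handled entirely by (1). The true category is only ever opposed to one wrong category at a time, as in the definition of shattering adopted by Guermeur (2020). Two wrong categories are never compared, and no second margin operator is needed.

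## 5. Guaranteed Risk for All Margins

We now combine Theorem 4 with Lemma 8, and then check that the result implies the master theorem.

### 5.1 Main Result

**Theorem 9** *Let $\delta\in(0,1)$ and $r_\gamma=\lfloor\log_2\phi(d_\gamma,2m)\rfloor$. With probability at least $1-\delta$, for all $\gamma>0$ and all $g\in\mathcal{G}$,*
$$R(g)\le R_{\gamma,m}(g)+\sqrt{\frac2m\Big(r_\gamma\ln(4mQ+2)+\ln\frac2\delta\Big)}. \tag{5}$$

**Proof** Let $E_\gamma$ be the event that (5) fails at margin $\gamma$ for some $g$. Fix an integer $r\ge0$ and consider the margins with $r_\gamma=r$. For each of them, Theorem 4 and Lemma 8 give
$$\mathbb{P}(E_\gamma)\le(2mQ+1)^r\,(4mQ+2)^{-r}\,\frac\delta2=\frac{\delta}{2^{r+1}}.$$
These events grow as $\gamma$ decreases, because $R_{\gamma,m}(g)$ is nondecreasing in $\gamma$ and the square root is fixed. Their union is thus the union of an increasing sequence of them, and its probability is also at most $\delta/2^{r+1}$. Summing over $r$ completes the proof. ■

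Sharing $\delta$ among the values of an integer capacity is the usual device of structural risk minimization (Shawe-Taylor et al., 1998).

### 5.2 The Master Theorem

**Corollary 10 (Guermeur, 2007, Theorem 40)** *Suppose that the functions of $\mathcal{G}$ take their values in $[-M,M]^Q$, and let $\delta\in(0,1)$. For $\gamma\in(0,M]$, set*
$$d=\text{N-dim}(\Delta\mathcal{G},\gamma/24),\qquad q=\Big\lfloor\frac{12M}{\gamma}\Big\rfloor,\qquad L=\Big\lceil d\log_2\frac{emQ(Q-1)(2q-1)}{d}\Big\rceil,$$
*with $L=0$ if $d=0$. With probability at least $1-\delta$, for all $\gamma\in(0,M]$ such that $d\le2m$ and all $g\in\mathcal{G}$,*
$$R(g)\le R_{\gamma,m}(g)+\sqrt{\frac2m\left(\ln\Big(4\big(2mQ^2(Q-1)q^2\big)^{L}\Big)+\ln\frac{2M}{\gamma\delta}\right)}. \tag{6}$$

**Proof** We compare (5) and (6) term by term. We have $d_\gamma\le d$, so $r_\gamma=0$ if $d=0$. Otherwise, $1\le d\le N$ with $N=2m(Q-1)$, and
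$$\phi(d_\gamma,2m)\le\sum_{j=0}^d\binom Nj\le\Big(\frac Nd\Big)^d\Big(1+\frac dN\Big)^N\le\Big(\frac{eN}{d}\Big)^d\le2^L.$$
In both cases, $r_\gamma\le L$. Moreover, $4mQ+2\le2mQ^2(Q-1)q^2$ since $q\ge12$, and $2/\delta\le2M/(\gamma\delta)$. ■

**Remark 11** *The original bound carries an additional term $1/m$, which is not needed here. The condition $d\le2m$ is implicit in the original statement: it is the hypothesis of Lemma 39 of Guermeur (2007), from which that statement is deduced with $n=2m$.*

*To see what happens beyond this range, write $K=emQ(Q-1)(2q-1)$. For $2m<d\le K/2$, we have $L>2m$, so the square root exceeds $1$ and (6) holds trivially. Some restriction on $d$ is unavoidable, since the quantity under the root becomes negative as $d\to\infty$. Theorem 9 itself needs no restriction.*

### 5.3 Discussion

The bound $M$ on the range has disappeared from Theorem 9, and the dimension is taken at scale $\gamma/2$. No larger scale is possible.

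**Remark 12** *Theorem 9 becomes false if $d_\gamma$ is replaced with $\text{N-dim}(\Delta\mathcal{G},c\gamma)$ for a constant $c>1/2$.*

**Proof** Fix $\gamma$, and let $P$ be uniform on $[0,1]\times\{1\}$. Let $\mathcal{G}$ consist of the functions equal to $\frac{2\gamma}{Q}(Q-1,-1,\dots,-1)$ on a finite set and to $0$ elsewhere. Then $\Delta g(x)$ is either $(\gamma,-\gamma,\dots,-\gamma)$ or $0$. Consequently, $\Delta g_k(x)+\Delta g'_l(x)\le\gamma$ for all $g,g'\in\mathcal{G}$ and $k\ne l$, and no point is $c\gamma$-N-shattered. The square root in (5) would thus tend to $0$ as $m\to\infty$. Yet for every sample, some $g$ has $R_{\gamma,m}(g)=0$ and $R(g)=1$. ■

## 6. Conclusions and Open Questions

The master theorem of the VC theory of large margin multi-category classifiers follows from one counting inequality, one extremal choice and one symmetrization. The shorter proof also gives a better bound. For instance, the estimate of the margin Natarajan dimension of multi-class SVMs in Guermeur (2007, Theorem 48) is inversely proportional to the square of the scale. Evaluating it at $\gamma/2$ instead of $\gamma/24$ divides it by $144$.

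Like the original bound, (5) contains a product of two logarithms of $mQ$. For real-valued and partial binary classes, the logarithms of $m$ can be removed by chaining (Alon et al., 2026; Zou, 2026). We do not know whether the optimal joint dependence on $m$ and $Q$ can be reached by an argument as short as the present one.

## Appendix A. Proof of Theorem 4

Let $T=m\sup_{g\in\mathcal{G}}\big(R(g)-R_{\gamma,m}(g)\big)$. Since $mR(g)=\mathbb{E}\sum_{i=1}^m\ell(g,Z_{m+i})$, Jensen's inequality, applied conditionally on $Z_1,\dots,Z_m$, gives
$$\mathbb{E}\,e^{\varepsilon T}\le\mathbb{E}\sup_{g\in\mathcal{G}}\exp\Big(\varepsilon\sum_{i=1}^m\big(\ell(g,Z_{m+i})-\ell_\gamma(g,Z_i)\big)\Big).$$
Let $\sigma$ be a random permutation of $[\![1,2m]\!]$, independent of the examples, which exchanges $i$ and $m+i$ with probability $1/2$, independently for each $i\le m$. Replacing every $Z_j$ with $Z_{\sigma(j)}$ leaves the right-hand side unchanged.

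After this replacement, condition on $(Z_1,\dots,Z_{2m})$. Let $U$ be a $\gamma$-disambiguation on this sequence with $|U|\le\mathcal{D}(\gamma,2m)$. It does not depend on $\sigma$. By (2) and the inequality $\cosh a\le e^{a^2/2}$, the conditional expectation is at most
$$\sum_{u\in U}\mathbb{E}_\sigma\exp\Big(\varepsilon\sum_{i=1}^m\big(u_{\sigma(m+i)}-u_{\sigma(i)}\big)\Big)=\sum_{u\in U}\prod_{i=1}^m\cosh\big(\varepsilon(u_{m+i}-u_i)\big)\le\mathcal{D}(\gamma,2m)\,e^{m\varepsilon^2/2}.$$
Markov's inequality now yields
$$\mathbb{P}(T>m\varepsilon)\le e^{-m\varepsilon^2}\,\mathbb{E}\,e^{\varepsilon T}\le\mathcal{D}(\gamma,2m)\,e^{-m\varepsilon^2/2}.\qquad■$$
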